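\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\nd}[1]{\mathsf{#1}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Learning Graphs from Noisy Epidemic Cascades\\ Can Take Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoffmann and Caramanis showed that a weighted directed graph can be learned from epidemic cascades with noisy infection times, using a number of cascades exponential in its maximum degree. With exact times, polynomially many cascades suffice. We prove that the exponential cost is unavoidable. Under Gaussian noise or Poisson delays of standard deviation $\sigma\ge d^4$, learning graphs of degree $d$ on $N\ge d^6$ nodes with weights in $[0.01,0.99]$ takes $e^{\Omega(d)}$ cascades, which matches their dependence on $d$.

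We then determine the sample complexity of learning arbitrary graphs to precision $1/(5N)$ under these two noise distributions, when the start time of each cascade is known. It is $\exp(\Theta(\log N+(\sigma\log N)^{2/3}))$ for $1\le\sigma\le N^{3/4-\gamma}$, for any fixed $\gamma>0$, and $\exp(N^{1/2+o(1)})$ for $N^{3/4}\le\sigma\le N^{\OO(1)}$. In particular, it is polynomial in $N$ exactly when $\sigma^2=\OO(\log N)$. For an arbitrary noise distribution, we bound the same sample complexity from both sides using a one-dimensional deconvolution problem. All our lower bounds hold whether or not start times are known, and even if the infection time of only one node is noisy.
\end{abstract}

\section{Introduction}

An epidemic spreading on a graph leaves a record of who was infected and when. Netrapalli and Sanghavi \cite{NS} and Abrahao et al.\ \cite{ACKP} proved that polynomially many such records, called cascades, are enough to recover the graph. Lower bounds for this problem \cite{NS,ACKP,PH15,PH16}, and for its extension to mixtures of graphs \cite{HBGC}, are polynomial as well. These results assume exact times of infection.

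In practice, an infection is recorded after a random delay. Hoffmann and Caramanis \cite{HC} introduced a model in which every time of infection carries independent noise. For graphs with $N$ nodes, maximum degree $d$ and weights in $[p_{min},p_{max}]$, they learn the structure with probability $1-\delta$ from
\begin{equation}\label{eq:HC}
\OO\left(\frac{dN\log(N/\delta)}{p_{min}(1-p_{max})^{2d}}\right)
\end{equation}
cascades, using only the sets of infected nodes. They also learn the weights from the noisy times. That bound is again exponential in $d$, and for Poisson delays it is polynomial in the standard deviation of the delay. Both analyses wait for cascades that infect at most two nodes, and these are exponentially rare in a dense graph. For general graphs, their sample complexity is therefore exponential in $N$. Wilinski and Lokhov \cite{WL} later proposed a message-passing method for noisy times and evaluated it experimentally.

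This leaves a basic question. Is the exponential cost a consequence of discarding the large cascades, or does noise make the problem exponentially harder? We are not aware of any superpolynomial lower bound in this model. We prove that the cost is inherent, and, for known start times, we find how it depends on the noise.

Our analytic tools come from population recovery and related extremal problems \cite{BE,MS,PSW,DOS}. In particular, exponents of the form $(\cdot)^{2/3}$ and the duality between linear estimators and two-point lower bounds appear in \cite{PSW,DOS,PW}. Our rounding step is the noise-shaping recursion of sigma-delta quantization \cite{DD,Gun}. Our upper bounds look at the first step of each cascade, as in \cite{ACKP}. The main new ingredient is a family of graphs which presents the same hard deconvolution problem to the learner from every informative source.

\begin{table}
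\centering
\caption{Notations}
\begin{tabular}{cl}
\hline
$N$, $d$ & Number of nodes; maximum degree (in-degree plus out-degree).\\
$p_{ij}$ & Weight of the edge $(i,j)$, equal to $0$ if there is no such edge.\\
$T_i$, $T'_i$ & Number of steps until $i$ is infected; reported time of $i$.\\
$\D$, $\widehat\D$ & Noise distribution; its characteristic function.\\
$M^*(N,\D)$ & Number of cascades needed to learn the weights of any graph.\\
$\|a\|_1$, $\|a\|_\D$ & Norm of a sequence $a$ before and after convolution with $\D$.\\
\hline
\end{tabular}
\end{table}

\subsection{Model}

\textbf{Propagation model:} We use the discrete-time independent cascade model of \cite{HC}, in its live-edge form \cite{KKT}. In each cascade, a source is drawn uniformly among the $N$ nodes, and each directed edge $(i,j)$ is \emph{live} independently with probability $p_{ij}\in[0,1]$. The time $T_i\in\{0,\dots,N-1\}\cup\{\infty\}$ is the distance from the source to $i$ along live edges. Cascades are independent.

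\textbf{Observation model:} For a cascade started at time $\tau$, we observe $T'_i=\tau+T_i+n_i$ for all $i$. The $n_i$ are i.i.d.\ with a known distribution $\D$ on $\mathbb R$. There are three settings.
\begin{itemize}
\item In the \textbf{unknown-start setting}, which is the limited-noise setting of \cite{HC}, $\tau$ is hidden.
\item In the \textbf{noisy-start setting}, we also observe $\tau'=\tau+n_0$, where $n_0\sim\D$ is independent.
\item In the \textbf{known-start setting}, we observe $\tau$, and may take $\tau=0$.
\end{itemize}
Each setting can simulate the ones listed before it. We prove all lower bounds in the known-start setting, so they hold in all three.

By \textbf{noise of level $\sigma$}, for $\sigma\ge1$, we mean either the centered Gaussian distribution or the Poisson distribution of variance $\sigma^2$. The latter is a nonnegative integer delay.

\textbf{Learning tasks:} To learn the \textbf{structure} is to find the pairs of nodes joined by an edge. To learn the \textbf{weights} to precision $\epsilon$ is to estimate every $p_{ij}$ within $\epsilon$. We require success with probability $2/3$, and we study the number of cascades, not the running time. We write $M^*(N,\D)$ for the least number of cascades with which some estimator learns the weights of every graph on $N$ nodes to precision $1/(5N)$, in the known-start setting. Weights of order $1/N$ are natural in dense graphs. Without noise, $M^*$ is polynomial in $N$, because $\p(T_i=0,T_j=1)=p_{ij}/N$.

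\subsection{Why is it a hard problem?}

\subsubsection{Counting arguments}
The usual way to prove a lower bound is to compare the entropy of the graph with the entropy of a cascade. An exponential lower bound needs more: a whole cascade must carry exponentially little information about some edge. Making small cascades rare is not enough, since another algorithm could use the large ones. We therefore look for two graphs whose observations have almost the same distribution.

\subsubsection{Deconvolution arguments}
Smooth noise nearly erases rapidly oscillating signals. This suggests taking a long path, joining its nodes to a target $\nd y$, and perturbing the weights of these edges with alternating signs. If the cascade starts at the beginning of the path, the perturbation is almost invisible in the noisy time of $\nd y$.

However, every node is the source with probability $1/N$. A source in the middle of the path sees a truncated signal, which the noise does not erase. Each node that carries a perturbed edge needs other perturbed edges to hide it when it is the source. Their tails need to be hidden in turn, and any auxiliary node that routes the infection is also a possible source. Section \ref{sec:construction} closes this loop.

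\subsection{Contributions}
\begin{itemize}
\item We prove that the exponential dependence on the degree in \cite{HC} is optimal. For noise of level $\sigma\ge d^4$, $N\ge d^6$ and weights in $[0.01,0.99]$, learning the structure takes $\exp(\Theta(d+\log N))$ cascades, in all three settings (Theorem \ref{thm:degree}).
\item For general graphs, known start and noise of level $\sigma\le N^{3/4-\gamma}$, we prove $\log M^*=\Theta(\log N+(\sigma\log N)^{2/3})$. For $N^{3/4}\le\sigma\le N^{\OO(1)}$, we prove $\log M^*=N^{1/2+o(1)}$ (Theorem \ref{thm:main}).
\item We show that no single power of $N$ suffices for all noise distributions, even when the distribution does not depend on $N$ (Theorem \ref{thm:fejer}).
\item For every noise distribution, we bound $M^*$ from both sides by a one-dimensional extremal quantity. This characterizes the families of noise distributions for which $M^*$ is polynomial (Theorem \ref{thm:any} and Corollary \ref{cor:any}).
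\end{itemize}

\section{Two graphs that look alike}\label{sec:construction}

In this section we build the pair of graphs $G^+,G^-$ behind our lower bounds. We will use it through Le Cam's two-point argument. If one observed cascade has distributions at total variation distance at most $\delta$ under two graphs, and no answer is correct for both, then at least $1/(3\delta)$ cascades are needed. For example, comparing the empty graph with a single edge of weight $1/2$ shows that
\begin{equation}\label{eq:trivial}
\text{at least $N/3$ cascades are needed for either learning task.}
\end{equation}

\begin{definition}
We identify a summable real sequence $(a_t)_{t\ge0}$ with the series $a(z)=\sum_t a_tz^t$. We let $\|a\|_1=\sum_t|a_t|$, and we let $\|a\|_\D$ be the total mass of the measure $\left|\sum_t a_t\,\D(\cdot-t)\right|$.
\end{definition}

We have $\|a\|_\D\le\|a\|_1$, $\|za\|_\D=\|a\|_\D$ and $\|ab\|_\D\le\|a\|_\D\|b\|_1$.

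\subsection{The construction}

The parameters are an integer $m\ge1$, integer times $2=t_1<\dots<t_k$, integers $b_1,\dots,b_k\in\{0,\dots,m\}$, and numbers $p,\rho_1,\dots,\rho_k\in(0,1)$. We set $\lambda=1-p$. A \emph{line} $\nd X$ of length $j$ is a directed path $\nd X(1)\to\dots\to\nd X(j)$. We first describe an unweighted directed graph, the \emph{skeleton}. It consists of two halves and a ballast.

\textbf{The halves.} The two halves are identical. Each contains three lines $\nd A,\nd B,\nd C$ of length $t_k-1$, and $k$ \emph{slots}. A slot consists of $m$ \emph{cells}. A cell is a complete directed graph on four \emph{signed} nodes: two positive ones $\nd u^+,\nd v^+$, and two negative ones $\nd u^-,\nd v^-$. In slot $l$, we give orientation $o=+$ to $b_l$ cells and $o=-$ to the others. A cell of orientation $o$ in slot $l$ receives the following edges from the lines of its own half:
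\[
\nd A(t_l-1)\to\nd u^+,\nd u^-,\qquad
\nd B(t_l-1)\to\nd v^{o},\nd u^{-o},\qquad
\nd C(t_l-1)\to\nd v^{-o},\nd u^{o}.
\]
Every positive node points to $\nd A(1)$ and $\nd B(1)$ of the other half. Every negative node points to $\nd A(1)$ and $\nd C(1)$ of the other half.

The lines overlap in a useful way. One line alone hits one node of each sign, and the three lines together hit the whole cell. But $\nd A$ and $\nd B$ together hit $\{\nd u^+,\nd u^-,\nd v^o\}$, which has an excess of sign $o$. Two lines can thus carry a signal which neither of them carries alone.

\textbf{The ballast.} This part is shared by both halves and has no edge leading back to them. It contains \emph{dampers} $\nd d_1,\dots,\nd d_k$, \emph{spares} $\nd e_1,\dots,\nd e_k$, and a line $\nd Z$ of length $t_k$. Every signed node points to $\nd Z(1)$, and for each $l$ we add the edges $\nd Z(t_l-1)\to\nd d_l$ and $\nd Z(t_l)\to\nd e_l$.

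We divide the slots into groups $I_g=\{l:2^g\le t_l<2^{g+1}\}$, and keep only the nonempty ones. For each group we set $r_g=2+2\min_{l\in I_g}t_l$, and we add:
\begin{itemize}
\item a line $\nd E_g$ of length $t_k-1$, with an edge $\nd E_g(t_l-1)\to\nd e_l$ for every $l$ such that $t_l\ge r_g$;
\item a line $\nd F_g$ of length $2^{g+1}+1$, whose last node $\nd f_g$ is also called a spare;
\item for every signed node in a slot $l\in I_g$ of either half, an edge to $\nd E_g(1)$, and an edge to the node of $\nd F_g$ that lies $t_l+1$ steps before $\nd f_g$.
\end{itemize}
The dampers let us scale the signal. The spares make it independent of the slot of the source.

\textbf{The weights.} We give weight $1$ to every edge of the skeleton, and add a target $\nd y$ with no outgoing edge. The damper $\nd d_l$ points to $\nd y$ with weight $1-\rho_l$, and every spare points to $\nd y$ with weight $1-\lambda^2$. In $G^+$, every positive node points to $\nd y$ with weight $p$. In $G^-$, every negative node does so instead. Both graphs have $8mk+\OO(t_k\log t_k)$ nodes.

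\subsection{What each source sees}

\begin{definition}
For a node $s$ of the skeleton and $t\ge0$, let $S^\pm_s(t)$ be the product of $1-p_{v\nd y}$, computed in $G^\pm$, over the skeleton nodes $v$ at distance at most $t$ from $s$. The \emph{profile} of $s$ is the sequence $\varphi_s=S^+_s-S^-_s$.
\end{definition}

When the source is $s$, we have $\p(T_{\nd y}>t+1)=S_s^\pm(t)$. Call a cell \emph{balanced at time $t$} if it has equally many positive and negative nodes within distance $t$ of $s$. If all cells are balanced at time $t$, then $\varphi_s(t)=0$.

\begin{lemma}\label{lem:unsigned}
If $s$ is not a signed node, then $\varphi_s=0$.
\end{lemma}
\begin{proof}
A node of the ballast reaches no cell. Otherwise, say that $s$ is the $i$-th node of a line of the first half. In each cell of each slot of that half with $t_l>i$, this line reaches one node of each sign at distance $t_l-i$, and the two other nodes one step later. Let $t_*$ be the least of these distances $t_l-i$.

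Both signs are first reached at distance $t_*$, so the three lines of the second half all start at distance $t_*+1$. Each cell of slot $l$ of that half is therefore reached all at once, at distance $t_*+t_l$. The second half enters the three lines of the first half together, after $t_*+3$ steps. This route reaches all of slot $l$ after $t_*+2+t_l$ steps. It is too long to matter when $t_l>i$, and it is the only route when $t_l\le i$. Hence every cell is balanced at all times.
\end{proof}

For the signed nodes, we introduce the integers
\begin{equation}\label{eq:c}
c_l=m+2+(2m+2)(l-1)+2m\,\#\{i:t_i+2\le t_l\}+2\,\#\{g:r_g\le t_l\}.
\end{equation}
They do not depend on $b_1,\dots,b_k$, and they satisfy $c_l+m\le8mk$. We also introduce the polynomial
\begin{equation}\label{eq:psi}
\psi(z)=1+\sum_{l=1}^k\rho_1\cdots\rho_l\,Q_l(b_l)\,z^{t_l},
\qquad\text{where}\quad Q_l(b)=\lambda^{c_l}\,\frac{\lambda^{m-b}-\lambda^{b}}{1-\lambda}.
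\end{equation}

\begin{lemma}\label{lem:signed}
Every positive node has profile $-p\psi$, and every negative node has profile $p\psi$.
\end{lemma}
\begin{proof}
Exchanging the two signs, and exchanging $\nd B$ with $\nd C$, is an automorphism of the skeleton that turns $G^+$ into $G^-$. So we may assume that $s$ is positive. Say that it lies in slot $x\in I_g$ of the first half. The distances from $s$ are as follows.
\begin{enumerate}
\item The three other nodes of its cell are at distance $1$.
\item In the second half, $\nd A(1)$ and $\nd B(1)$ are at distance $1$, and $\nd C(1)$ is at distance $2$. In a cell of slot $l$, the nodes $\nd u^+,\nd u^-,\nd v^o$ are thus at distance $t_l$, and $\nd v^{-o}$ is at distance $t_l+1$.
\item The second half has nodes of both signs at distance $t_1=2$, so the three lines of the first half start at distance $3$. Apart from the cell of $s$, all of slot $l$ of the first half is at distance $t_l+2$.
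\item $\nd Z(1)$ and $\nd E_g(1)$ are at distance $1$, and the other lines $\nd E_{g'}$ start farther away. So $\nd d_l$ is at distance $t_l$. The spare $\nd e_l$ is at distance $t_l$ if $r_g\le t_l$, and at distance $t_l+1$ otherwise.
\item For $g'\ne g$, the spare $\nd f_{g'}$ is at distance $\min_{l\in I_{g'}}(2t_l+2)=r_{g'}$. The spare $\nd f_g$ is at distance $t_x+2$, since $t_x+2<2^{g+1}+2\le r_g$.
\end{enumerate}
All cells are thus balanced except at the times $0,t_1,\dots,t_k$. At time $0$, we have $\varphi_s(0)=\lambda-1=-p$. Within distance $t_l$, the number of positive nodes is
\[
\underbrace{2m(l-1)+m+b_l}_{\text{second half}}\;+\;\underbrace{2m\,\#\{i:t_i+2\le t_l\}+2\cdot\one[t_x+2>t_l]}_{\text{first half}}.
\]
The number of negative nodes is the same with $m-b_l$ in place of $b_l$. The number of spares is
\[
(l-1)+\one[r_g\le t_l]+\#\{g'\ne g:r_{g'}\le t_l\}+\one[t_x+2\le t_l].
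\]
Each spare contributes a factor $\lambda^2$. The two indicators involving $x$ add up to $1$, and the two terms involving $g$ add up to $\#\{g':r_{g'}\le t_l\}$. Therefore
\[
S_s^+(t_l)=\rho_1\cdots\rho_l\,\lambda^{c_l+b_l},\qquad S_s^-(t_l)=\rho_1\cdots\rho_l\,\lambda^{c_l+m-b_l},
\]
and their difference is $-p\,\rho_1\cdots\rho_l\,Q_l(b_l)$.
\end{proof}

\begin{proposition}\label{prop:tv}
For any noise distribution $\D$, the distributions of one observed cascade under $G^+$ and $G^-$ are at total variation distance at most $p\|\psi\|_\D$. This remains true if we add isolated nodes, and if we reveal the source and the exact times of all nodes other than $\nd y$.
\end{proposition}
\begin{proof}
Condition on the source $s$. If it is not in the skeleton, the two distributions agree. Otherwise, the times of the nodes other than $\nd y$ are deterministic and the same in both graphs. As $\varphi_s$ has finite support, $\p(T_{\nd y}=\infty)$ is also the same. On finite values, the two distributions of $T_{\nd y}$ differ by the sequence $(z^2-z)\varphi_s(z)$. After adding noise, their distance is $\frac12\|(z^2-z)\varphi_s\|_\D\le\|\varphi_s\|_\D$. We conclude by Lemmas \ref{lem:unsigned} and \ref{lem:signed}.
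\end{proof}

It remains to choose the parameters so that the noise nearly erases $\psi$.

\section{Bounded-degree graphs}

To match \eqref{eq:HC}, we need constant weights and only $\OO(d)$ edges into $\nd y$. Constant weights force the coefficients of $\psi$ to decay geometrically. We first find a sparse signal with this decay, and then remove the edges of weight $1$.

\subsection{A sparse signal}

Let $w_0=1$, and let $w_l=4\pi(-1)^l\,l/\sinh(\pi l)$ for $l\ge1$. We use the classical identity
\begin{equation}\label{eq:cauchy}
\sum_{l\ge0}w_l\,l^{4j}=0\qquad\text{for every integer }j\ge0,
\end{equation}
where $0^0=1$. A proof is in Appendix \ref{app:cauchy}.

\begin{lemma}\label{lem:sparse}
If $\D$ is noise of level $\sigma\ge4e^2k^{7/2}$, then $\left\|\sum_{l=0}^kw_lz^{4l^4}\right\|_\D=\OO(e^{-k})$.
\end{lemma}
\begin{proof}
We have $|w_l|=\OO(e^{-3l})$, so it suffices to bound the full series $w(z)=\sum_{l\ge0}w_lz^{4l^4}$. Taylor's formula at $z=1$ reads
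\[
z^t=\sum_{i<k}\binom ti(z-1)^i+(z-1)^kR_t(z),\qquad R_t(z)=\sum_{j=0}^{t-k}\binom{t-1-j}{k-1}z^j,
\]
and $\|R_t\|_1=\binom tk$. Since $\binom ti$ is a polynomial in $t$, identity \eqref{eq:cauchy} gives $w(z)=(z-1)^k\sum_lw_lR_{4l^4}(z)$. Using $l^{4k}e^{-2l}\le k^{4k}$ and $k!\ge(k/e)^k$,
\[
\Big\|\sum_lw_lR_{4l^4}\Big\|_1\le\sum_{l\ge1}|w_l|\frac{(4l^4)^k}{k!}=\OO\big((4ek^3)^k\big).
\]
Now $\D$ is the $k$-fold convolution of the distribution $\D_1$ of the same family with variance $v=\sigma^2/k$. In the Gaussian case, $\|z-1\|_{\D_1}$ is at most the $L^1$ norm of the derivative of the density, which is at most $v^{-1/2}$. In the Poisson case, it equals $\E|X/v-1|\le v^{-1/2}$, where $X\sim\D_1$. Hence $\|(z-1)^k\|_\D\le(\sqrt k/\sigma)^k$, and $\|w\|_\D=\OO\big((4ek^{7/2}/\sigma)^k\big)=\OO(e^{-k})$.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $m=2$, $t_l=2l^4$ and $p=0.01$. There are $b_l\in\{0,2\}$ and $\rho_l\in[0.04,0.57]$ such that $\psi(z)=\sum_{l=0}^kw_lz^{2l^4}$.
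\end{lemma}
\begin{proof}
Take $b_l=2$ for even $l$ and $b_l=0$ for odd $l$, so that $Q_l(b_l)=(-1)^l(1+\lambda)\lambda^{c_l}$. As $c_1=4$, the identity holds with
\[
\rho_1=\frac{|w_1|}{(1+\lambda)\lambda^4}=0.569\ldots,\qquad
\rho_l=\frac{|w_l|}{|w_{l-1}|}\,\lambda^{-(c_l-c_{l-1})}\quad(l\ge2).
\]
For $l\ge2$, the ratio $|w_l/w_{l-1}|$ lies between $(1-e^{-2\pi})e^{-\pi}>0.04$ and $2e^{-\pi}<0.087$. The interval $(t_{l-1},t_l]$ contains exactly one of the numbers $t_i+2$. It contains at most five of the numbers $r_g$, because $r_g\in(2^{g+1},2^{g+2}]$ and $t_l\le16t_{l-1}$. By \eqref{eq:c}, $0\le c_l-c_{l-1}\le20$. Since $\lambda^{20}>0.8$, we get $\rho_l\in[0.04,0.11]$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:degree}
Let $d$ be larger than an absolute constant, let $N\ge d^6$, and let $\D$ be noise of level $\sigma\ge d^4$. Consider the graphs on $N$ nodes with maximum degree at most $d$ and all edge weights in $[0.01,0.99]$. In each of the three settings:
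\begin{enumerate}
\item learning their structure, or their weights to precision $0.004$, takes at least $\frac13e^{d/25}$ cascades;
\item the optimal number of cascades for learning their structure is $\exp(\Theta(d+\log N))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\lfloor d/20\rfloor$, and take the graphs $G^\pm$ given by Lemma \ref{lem:fit}. We give each skeleton node $v$ a set of $k$ new nodes, its \emph{relays}, each with a single outgoing edge, which points to $v$. We replace each skeleton edge $(u,v)$ by $k$ edges from $u$ to the relays of $v$. All these new edges have weight $0.99$. The edges into $\nd y$ are unchanged, so all weights are in $[0.01,0.99]$.

The skeleton has out-degree at most $8$ and in-degree at most $16k$. In the new graphs, skeleton nodes thus have degree at most $9k+1$, relays at most $16k+1$, and $\nd y$ at most $11k$. All of these are at most $d$. There are $\OO(k^5\log k)\le N$ nodes, and we add isolated nodes to reach $N$.

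Let $\mathcal E$ be the event that for every skeleton edge $(u,v)$, some path from $u$ to $v$ through a relay of $v$ is live. It fails with probability at most $\OO(k^4\log k)(1-0.99^2)^k=\OO(e^{-k})$. Condition on the source and on the state of all edges not entering $\nd y$, and suppose that $\mathcal E$ holds.

If the source $s$ is in the skeleton, every skeleton node is infected at exactly twice its skeleton distance from $s$. The two distributions of $T_{\nd y}$ then differ by $(z^3-z)\varphi_s(z^2)$. If the source is a relay of $s$, either the cascade stops at once, or the same difference appears one step later. For any other source there is no difference. As in Proposition \ref{prop:tv}, the total variation distance for one cascade is at most
\[
\|\psi(z^2)\|_\D+\OO(e^{-k})=\OO(e^{-k})\le e^{-d/25},
\]
by Lemma \ref{lem:sparse}. The two graphs have different structures, and some of their weights differ by $0.01$. This proves the first claim. The second follows from the first, \eqref{eq:trivial}, and the upper bound \eqref{eq:HC} of \cite{HC}.
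\end{proof}

The algorithm behind \eqref{eq:HC} ignores the reported times. In this regime, using them can therefore improve the worst-case exponent by at most a constant factor.

\section{General graphs}

We now allow arbitrary degrees and weights. We use three properties of noise of level $\sigma$. Let $\Xi=\mathbb R$ in the Gaussian case and $\Xi=[-\pi,\pi]$ in the Poisson case. Then
\begin{equation}\label{eq:noise}
|\widehat\D(\xi)|\ge e^{-\sigma^2\xi^2/2}\ \ (\xi\in\mathbb R),\qquad
|\widehat\D(\xi)|\le e^{-\sigma^2\xi^2/5}\ \ (\xi\in\Xi),\qquad
\E\, e^{|n_0|}\le e^{2\sigma^2}.
\end{equation}
In the Poisson case, these follow from $|\widehat\D(\xi)|=e^{-\sigma^2(1-\cos\xi)}$ and $\E\, e^{n_0}=e^{(e-1)\sigma^2}$.

\subsection{Lower bound}

The coefficients of $\psi$ are controlled by the integers $b_l$. Rounding a given signal coefficient by coefficient would create an error far larger than we can afford. Instead, we round in such a way that the result is a multiple of the signal, up to a small tail.

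\begin{proposition}\label{prop:shape}
There is an absolute constant $C_1\ge1$ with the following property. Let $h$ be a real sequence with $h_0=1$ and $\|h\|_1\le K$. Let $0<\rho<1$, let $a(z)=h(\rho z)$, and let $L\ge\max(2,\frac1{1-\rho})$ be an integer. If $N\ge C_1L(K^2+\log L)$, then for every noise distribution $\D$,
\[
M^*(N,\D)\ge\frac1{3\left(\|a\|_\D+\rho^L\right)}.
\]
\end{proposition}
\begin{proof}
Take $m=\lceil2K^2\rceil$, $k=L-1$, $t_l=l+1$ and $p=1/(2N)$. Take $\rho_1=\rho^2$ and $\rho_l=\rho$ for $l\ge2$, so that $\rho_1\cdots\rho_l=\rho^{t_l}$. If $C_1$ is large enough, $G^\pm$ have at most $N$ nodes, and we add isolated nodes to reach $N$. Since $c_l+m\le8mk\le N$, we have $\lambda^{c_l+m}\ge1/2$. Therefore
\[
Q_l(b+1)-Q_l(b)=\lambda^{c_l}\big(\lambda^{m-b-1}+\lambda^b\big)\in[1,2]\qquad(0\le b<m).
\]
As $Q_l(0)=-Q_l(m)$, every number in $[-K^2,K^2]$ is within $1$ of some $Q_l(b)$.

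Let $\tilde h(z)=(1-h_1z)h(z)$. Then $\tilde h_0=1$, $\tilde h_1=0$ and $\|\tilde h\|_1\le K^2$. We construct a sequence $u$ with entries in $[-1,1]$. Set $u_0=1$, $u_1=0$, and $u_t=0$ for $t>L$. For $t=2,\dots,L$ in turn, the number $x_t=\sum_{i=1}^t\tilde h_iu_{t-i}$ lies in $[-K^2,K^2]$. We can thus choose $b_{t-1}$ such that
\[
u_t:=Q_{t-1}(b_{t-1})-x_t\in[-1,1].
\]
Let $q=\tilde hu$. Then $q_0=1$, $q_1=0$, and $q_t=Q_{t-1}(b_{t-1})$ for $2\le t\le L$. Moreover $|q_t|\le K^2$ for all $t$. By \eqref{eq:psi}, $\psi$ is the truncation at degree $L$ of
\[
q(\rho z)=a(z)\,(1-h_1\rho z)\,u(\rho z).
\]
Using $\frac1{1-\rho}\le L$, we obtain $\|\psi\|_\D\le KL\|a\|_\D+K^2L\rho^L$. Since $pK^2L\le1$, Proposition \ref{prop:tv} bounds the total variation distance by $\|a\|_\D+\rho^L$. Some weights of the two graphs differ by $p>2/(5N)$, so no answer is correct for both.
\end{proof}

The distribution of a cascade is continuous in the weights. If one insists on $p_{max}<1$ as in \cite{HC}, the weights equal to $1$ can be replaced by weights close enough to $1$, at the cost of a factor $2$ in this bound.

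We apply the proposition to a function which is very small near $z=1$.

\begin{lemma}\label{lem:h}
Let $\kappa\ge1$, $0<\eta\le1/2$ and $\rho=1-\eta$. Let $h(z)=(1-z)^2\exp\left(-\frac{2\kappa z}{1-z}\right)$ and $a(z)=h(\rho z)$. Then $h_0=1$, $\|h\|_1\le K:=7e^{2\kappa}$, and
\[
|a(e^{i\xi})|\le4e^{\kappa}\quad\text{for all }\xi,\qquad
|a(e^{i\xi})|\le4e^{\kappa-\kappa/(4\eta)}\quad\text{for }|\xi|\le\eta.
\]
\end{lemma}
\begin{proof}
For $|z|<1$, the exponential factor has modulus $\exp\big(\kappa-\kappa\frac{1-|z|^2}{|1-z|^2}\big)\le e^\kappa$. For $z=\rho e^{i\xi}$ with $|\xi|\le\eta$, we have $1-|z|^2\ge\eta$ and $|1-z|\le2\eta$. This gives both bounds on $a$. Next, $h'$ is the exponential factor multiplied by $-2(1-z)-2\kappa$, so $|h'|\le(4+2\kappa)e^\kappa$ on the open unit disc. By Cauchy--Schwarz and Parseval,
\[
\sum_{t\ge1}|h_t|\le\frac\pi{\sqrt6}\Big(\sum_{t\ge1}t^2h_t^2\Big)^{1/2}\le\frac\pi{\sqrt6}(4+2\kappa)e^\kappa\le6e^{2\kappa}.\qedhere
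\]
\end{proof}

To turn these bounds into a bound on $\|a\|_\D$, let $\chi$ be the density of $\sum_ta_t\D(\cdot-t)$. We take it with respect to Lebesgue measure for Gaussian noise, and to counting measure for integer noise. For an integer $J\ge1$, we apply Cauchy--Schwarz on $[-J,L+J]$ and bound the mass outside this interval directly:
\begin{equation}\label{eq:L1L2}
\|a\|_\D\le\sqrt{L+2J+1}\;\|\chi\|_2+K\rho^L+K\,\p(|n_0|>J).
\end{equation}

\begin{proposition}\label{prop:lower}
Fix $0<\gamma<3/4$. For $N$ large enough and noise of level $\sigma\le N^{3/4-\gamma}$, we have $\log M^*(N,\D)=\Omega_\gamma\big(\log N+(\sigma\log N)^{2/3}\big)$.
\end{proposition}
\begin{proof}
Let $\kappa=\frac\gamma4\log N$ and $R=(\kappa\sigma)^{2/3}$. If $\sigma^2<8\kappa$, then $R<2\kappa$, and \eqref{eq:trivial} is enough. Otherwise, let $\eta=(\kappa/\sigma^2)^{1/3}\le1/2$, so that $\kappa/\eta=\sigma^2\eta^2=R$. Take $h$, $a$, $\rho$ and $K$ from Lemma \ref{lem:h}, and let $L=\lceil R/\eta\rceil$. Then $\rho^L\le e^{-R}$. We have $K^2=49N^\gamma$ and $L=\OO(N^{1-4\gamma/3}\log N)$, so Proposition \ref{prop:shape} applies for large $N$.

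We use Plancherel's formula and \eqref{eq:noise}, splitting the integral at $|\xi|=\eta$:
\[
\|\chi\|_2^2=\frac1{2\pi}\int_\Xi|a(e^{i\xi})|^2|\widehat\D(\xi)|^2\,d\xi
\le16e^{2\kappa}\Big(e^{-R/2}+\frac{e^{-R/5}}{2\pi}\int_{\mathbb R}e^{-\sigma^2\xi^2/5}d\xi\Big)
\le32e^{2\kappa-R/5}.
\]
With $J=\lceil2\sigma^2+R\rceil$, Markov's inequality gives $\p(|n_0|>J)\le e^{-R}$, and $L+2J+1\le N^2$. By \eqref{eq:L1L2}, $\|a\|_\D+\rho^L\le N^2e^{-R/10}$ for large $N$. Hence $3M^*\ge e^{R/10}/N^2$. Multiplying by the cube of the inequality $3M^*\ge N$ gives $(3M^*)^4\ge Ne^{R/10}$.
\end{proof}

\subsection{Estimators}

All our estimators average one statistic per ordered pair of nodes.

\begin{lemma}\label{lem:avg}
Suppose that for all $i\ne j$ there is a statistic $X_{ij}$ of one observed cascade with $|\E X_{ij}-p_{ij}/N|\le\epsilon/(2N)$ and $\E X_{ij}^2\le B^2$. Then $\lceil12N^4B^2/\epsilon^2\rceil$ cascades suffice to learn the weights to precision $\epsilon$.
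\end{lemma}
\begin{proof}
Output $N$ times the empirical mean of $X_{ij}$. By Chebyshev's inequality, this mean deviates from $\E X_{ij}$ by more than $\epsilon/(2N)$ with probability at most $1/(3N^2)$. Take a union bound.
\end{proof}

For the rest of this subsection we work in the noisy-start setting, with $0<\epsilon<1$ and $\alpha=\epsilon/(2N)$. Fix $i\ne j$. When both nodes are infected, $W=2T_i+T_j-1$ is an integer in $[0,3N]$. It equals $0$ exactly when $T_i=0$ and $T_j=1$, which has probability $p_{ij}/N$. We observe
\[
Y=2T'_i+T'_j-3\tau'-1=W+\zeta,\qquad\text{where }\zeta=2n_i+n_j-3n_0.
\]
We set $X_{ij}=f(Y)$ if both nodes are infected, and $X_{ij}=0$ otherwise. The bias condition of Lemma \ref{lem:avg} holds as soon as
\begin{equation}\label{eq:bias}
\big|\E f(t+\zeta)-\one[t=0]\big|\le\alpha\qquad\text{for }t=0,\dots,3N.
\end{equation}
We give two choices of $f$. The first follows Carleman's method for recovering an analytic function from its values on an arc.

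\begin{proposition}\label{prop:fourier}
Let $0<\beta\le\pi$, and suppose that $|\E e^{i\xi\zeta}|\ge\mu>0$ for $|\xi|\le\beta$. Then there is a function $f$ satisfying \eqref{eq:bias} with $|f|\le\alpha^{-\pi/\beta}/\mu$.
\end{proposition}
\begin{proof}
Let $\phi(\xi)=\alpha^{1-\pi/\beta}$ for $|\xi|\le\beta$, and $\phi(\xi)=\alpha$ for $\beta<|\xi|\le\pi$. The outer function
\[
\Phi(z)=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\xi}+z}{e^{i\xi}-z}\log\phi(\xi)\,d\xi\Big)
\]
is bounded and analytic in the unit disc, and its boundary values have modulus $\phi$ almost everywhere \cite[Chapter 17]{Rudin}. As $\log\phi$ has mean zero, $\Phi(0)=1$. Hence $\frac1{2\pi}\int_{-\pi}^\pi\Phi(e^{i\xi})e^{i\xi t}d\xi=\one[t=0]$ for every integer $t\ge0$. Let
\[
f(y)=\operatorname{Re}\frac1{2\pi}\int_{-\beta}^\beta\frac{\Phi(e^{i\xi})\,e^{i\xi y}}{\E e^{i\xi\zeta}}\,d\xi.
\]
Then $\E f(t+\zeta)$ differs from $\one[t=0]$ only by the integral over $|\xi|>\beta$, which is at most $\alpha$ in modulus. The bound on $|f|$ follows from the definition.
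\end{proof}

The second choice is better for large noise. It uses the fact that $W$ is bounded.

\begin{proposition}\label{prop:poly}
For noise of level $\sigma$, let $r=\lceil2\sqrt N\log(2/\alpha)\rceil$ and $S=60r\sigma^2+3N$. There is a polynomial $f$ satisfying \eqref{eq:bias} with $\E f(t+\zeta)^2\le6(3S+6)^{2r}$ for $t=0,\dots,3N$.
\end{proposition}
\begin{proof}
Let $\mathrm{Ch}_r$ be the Chebyshev polynomial of degree $r$, and let
\[
P(t)=\mathrm{Ch}_r\Big(1+\frac{2(1-t)}{3N}\Big)\Big/\,\mathrm{Ch}_r\Big(1+\frac2{3N}\Big).
\]
The denominator is at least $\frac12(1+N^{-1/2})^r\ge1/\alpha$. So $P(0)=1$, and $|P|\le\alpha$ on $[1,3N]$.

For a polynomial of degree at most $r$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients in the variable $t/S$. The absolute values of the coefficients of $\mathrm{Ch}_r$ sum to at most $3^r$, so $\|P\|\le(3S+6)^r$. By convexity and \eqref{eq:noise}, $\E e^{|\zeta|/6}\le e^{2\sigma^2}$. Jensen's inequality then gives
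\[
\E(1+|\zeta|/S)^{2r}\le\E e^{2r|\zeta|/S}\le e^{24r\sigma^2/S}\le3/2.
\]
Consider the operator $(\mathcal Af)(t)=\E f(t+\zeta)$. For $j\le r$, we have $\|(\mathcal A-I)(t/S)^j\|\le\E(1+|\zeta|/S)^j-1\le1/2$. So $\mathcal A$ is invertible on polynomials of degree at most $r$, and $f=\mathcal A^{-1}P$ satisfies \eqref{eq:bias} and $\|f\|\le2\|P\|$. Finally, $|f(t+\zeta)|\le\|f\|(1+|\zeta|/S)^r$ for $0\le t\le3N$, which gives the bound on the second moment.
\end{proof}

\subsection{Sample complexity}

The lower bound and the two estimators now meet.

\begin{theorem}\label{thm:main}
Fix $0<\gamma<3/4$ and $C\ge1$, and let $\D$ be Gaussian or Poisson with variance $\sigma^2$. As $N\to\infty$,
\[
\log M^*(N,\D)=
\begin{cases}
\Theta_\gamma\big(\log N+(\sigma\log N)^{2/3}\big)&\text{if }1\le\sigma\le N^{3/4-\gamma},\\[2pt]
N^{1/2+o(1)}&\text{if }N^{3/4}\le\sigma\le N^{C}.
\end{cases}
\]
In particular, for $\sigma=\sigma(N)\ge1$, $M^*$ is polynomial in $N$ if and only if $\sigma^2=\OO(\log N)$. The lower bounds hold in all three settings. The upper bounds hold in the known-start and noisy-start settings.
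\end{theorem}
\begin{proof}
The first lower bound is Proposition \ref{prop:lower}. In both families, the learner can increase $\sigma$ by adding independent noise, so $M^*$ is nondecreasing in $\sigma$. For $\sigma\ge N^{3/4}$, this gives $\log M^*=\Omega_{\gamma'}(N^{1/2-2\gamma'/3})$ for every small $\gamma'>0$, which is the second lower bound.

For the upper bounds, let $\epsilon=1/(5N)$ and $\Lambda=\log(1/\alpha)=\OO(\log N)$. By \eqref{eq:noise}, $|\E e^{i\xi\zeta}|\ge e^{-7\sigma^2\xi^2}$. Proposition \ref{prop:fourier} with $\beta=\min(\pi,(\Lambda/\sigma^2)^{1/3})$ gives
\[
\log\sup|f|\le\pi\Lambda/\beta+7\sigma^2\beta^2\le\Lambda+11(\sigma\Lambda)^{2/3}.
\]
Lemma \ref{lem:avg} yields the first upper bound. With Proposition \ref{prop:poly} instead, it yields $\log M^*=\OO(\sqrt N\log N\log(N\sigma))$, which is the second. The threshold follows from the first case and monotonicity in $\sigma$.
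\end{proof}

\section{Arbitrary noise distributions}

The algorithms of \cite{HC} place no restriction on the noise, and that paper asks how the choice of distribution affects the problem. Proposition \ref{prop:shape} also holds for any $\D$, so we can address this question.

\subsection{Fixed noise}

So far, our superpolynomial bounds have needed noise that grows with the graph. For a fixed distribution, $\widehat\D$ is bounded away from zero near the origin, so Proposition \ref{prop:fourier} shows that $M^*$ is polynomial in $N$. However, the degree of this polynomial can be arbitrarily large.

For $0<\beta\le1/2$, let $\D_\beta$ be the Fej\'er distribution on the integers, defined by $\D_\beta(0)=\frac\beta{2\pi}$ and $\D_\beta(t)=\frac{1-\cos\beta t}{\pi\beta t^2}$ for $t\ne0$. Its characteristic function on $[-\pi,\pi]$ is $\max(0,1-|\xi|/\beta)$.

\begin{theorem}\label{thm:fejer}
For fixed $\beta$ and $N$ large enough, $N^{1/(64\beta)-1}\le M^*(N,\D_\beta)\le N^{\OO(1/\beta)}$.
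\end{theorem}
\begin{proof}
We have $|\E e^{i\xi\zeta}|\ge1/8$ for $|\xi|\le\beta/6$. The upper bound follows from Proposition \ref{prop:fourier} and Lemma \ref{lem:avg}.

For the lower bound, use Lemma \ref{lem:h} with $\kappa=\frac18\log N$ and $\eta=\beta$, so that $K=7N^{1/4}$. Let $R=\kappa/\beta$, $L=\lceil R/\beta\rceil$ and $J=\lceil e^{R/4}\rceil$. Proposition \ref{prop:shape} applies for large $N$. Plancherel's formula gives $\|\chi\|_2\le4e^{\kappa-R/4}$, and $\p(|n_0|>J)\le2/(\beta J)$. By \eqref{eq:L1L2}, $\|a\|_{\D_\beta}+\rho^L=\OO_\beta(N^{1/4}e^{-R/8})$. Finally, $e^{R/8}=N^{1/(64\beta)}$.
\end{proof}

\subsection{A one-dimensional criterion}

The following quantity measures how well the noise can hide the first term of a sequence. Its definition involves no graph.

\begin{definition}
For an integer $U\ge1$, let $\omega_\D(U)$ be the minimum of $\|a\|_\D$ over real polynomials $a$ of degree at most $U$ with $a_0=1$ and $\|a\|_1\le U$.
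\end{definition}

It is nonincreasing in $U$ and at most $1$. It is positive, because $a(e^{i\xi})\widehat\D(\xi)$ cannot vanish on a neighborhood of $0$.

\begin{lemma}\label{lem:dual}
Let $0<\alpha<1$, $U\ge\max(N,8/\alpha^2)$ and $B_0=8/(\alpha^2\omega_\D(U))$. For each $e\in\{0,1\}$, there is a function $f_e$ with $|f_e|\le B_0$ such that $|\E f_e(t+n_0)-\one[t=e]|\le\alpha$ for $t=0,\dots,N-1$.
\end{lemma}
\begin{proof}
This is a duality argument in the style of \cite{PSW}. It is given in Appendix \ref{app:dual}.
\end{proof}

\begin{theorem}\label{thm:any}
There is an absolute constant $N_0$ such that, for every noise distribution $\D$ and every $N\ge N_0$, with $U=\lfloor N^{1/5}\rfloor$,
\[
\frac16\min\Big(\frac1{\omega_\D(U)},\,e^{U}\Big)\le M^*(N,\D)\le\frac{N^{23}}{\omega_\D(N^5)^4}.
\]
\end{theorem}
\begin{proof}
Let $a$ attain $\omega_\D(U)$. Let $\rho=e^{-1/U}$ and $h(z)=a(z/\rho)$, so that $\|h\|_1\le3U$. Proposition \ref{prop:shape} with $K=3U$ and $L=U^2$ needs only $\OO(U^4)$ nodes. Since $\rho^L=e^{-U}$, it gives the lower bound.

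For the upper bound, apply Lemma \ref{lem:dual} with $\alpha=1/(30N^2)$ and with $N^5$ in place of $U$. Set $f_0(\infty)=f_1(\infty)=0$ and $X_{ij}=f_0(T'_i)f_1(T'_j)$. As $n_i$ and $n_j$ are independent, $\E X_{ij}$ is within $3\alpha$ of $\p(T_i=0,T_j=1)=p_{ij}/N$. Moreover $|X_{ij}|\le B_0^2$. By Lemma \ref{lem:avg}, $\OO(N^6B_0^4)=\OO(N^{22}/\omega_\D(N^5)^4)$ cascades suffice.
\end{proof}

\begin{corollary}\label{cor:any}
Let $(\D_\sigma)_{\sigma\ge1}$ be any family of noise distributions. Then $M^*(N,\D_\sigma)$ is bounded by a polynomial in $N$ and $\sigma$ (for $N\ge N_0$) if and only if $1/\omega_{\D_\sigma}(U)$ is bounded by a polynomial in $U$ and $\sigma$.
\end{corollary}
\begin{proof}
One direction is the upper bound of Theorem \ref{thm:any}. Conversely, suppose that $M^*\le(N\sigma)^C$. Given $U$, choose an integer $U'\ge\max(U,N_0)$ with $U'=\OO(U+\log\sigma)$ and $e^{U'}>6(U'^5\sigma)^C$. The lower bound at $N=U'^5$ gives $1/\omega_{\D_\sigma}(U)\le1/\omega_{\D_\sigma}(U')\le6(U'^5\sigma)^C$.
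\end{proof}

For example, a distribution on the nonnegative integers has $\omega_\D(U)\ge\D(\{0\})$. With known start, geometric delays of standard deviation $\sigma$ therefore allow learning from a number of cascades polynomial in $N$ and $\sigma$. By Theorem \ref{thm:main}, Poisson delays with the same standard deviation do not.

\section{Discussion and Future work}

We have shown that noise in the times of infection can make learning a graph exponentially harder, and that the dependence on the degree in \cite{HC} cannot be improved beyond the constant in the exponent. The variance alone does not determine the difficulty. With known start, what matters is how well the noise hides the first term of a sequence.

Our upper bounds for general graphs need the start time, or a noisy report of it in the case of Theorems \ref{thm:main} and \ref{thm:fejer}. In the unknown-start setting, Theorem \ref{thm:degree} is tight, but for general graphs we prove only lower bounds. We do not know whether the rates of Theorem \ref{thm:main} can be reached there, even for Gaussian noise of constant variance.

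The condition $\sigma\ge d^4$ in Theorem \ref{thm:degree} has not been optimized, and the exact dependence on $\sigma$ for constant weights and constant precision remains open. Finally, our graphs rely on the directions of their edges. It would be interesting to know whether graphs with symmetric weights are easier to learn.

\appendix

\section{The vanishing moments}\label{app:cauchy}

We prove \eqref{eq:cauchy}. Consider the meromorphic function
\[
F(z)=\frac{\pi^2z^{4j+1}}{\sin(\pi z)\sinh(\pi z)}.
\]
Near $0$, it is asymptotic to $z^{4j-1}$. Its residue there is $1$ if $j=0$, and $0$ otherwise. Its other poles are the points $\pm l$ and $\pm il$ for $l\ge1$. Each of these four points has residue $\pi(-1)^ll^{4j+1}/\sinh(\pi l)$, so together they contribute $w_ll^{4j}$.

Integrate $F$ over the square with corners $(J+\frac12)(\pm1\pm i)$, where $J$ is a positive integer. On the vertical sides, $|\sin(\pi z)|\ge1$ and $|\sinh(\pi z)|\ge\sinh(\pi J)$. On the horizontal sides, the same holds with the two factors exchanged. The integral therefore tends to $0$ as $J\to\infty$, and the residues sum to zero. \qed

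\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

Write $\omega=\omega_\D(U)$. We first show that every real polynomial $a$ of degree less than $N$ satisfies
\begin{equation}\label{eq:dual}
|a_e|\le\alpha\|a\|_1+B_0\|a\|_\D\qquad(e=0,1).
\end{equation}
We may assume that $\|a\|_1=1$ and $|a_e|\ge\alpha$. It is then enough to prove $\|a\|_\D\ge\alpha^2\omega/8$.

If $|a_0|\ge\alpha^2/8$, then $a/a_0$ is admissible in the definition of $\omega$, and we are done. Otherwise $e=1$ and $|a_1|\ge\alpha$. At $z=\pm\alpha/4$,
\[
|a(z)-a_1z|\le\frac{\alpha^2}8+\frac{\alpha^2}{16}<|a_1z|.
\]
So $a$ changes sign between these two points, and has a real root $z_0$ with $|z_0|\le\alpha/4$. Write $a(z)=(z-z_0)\,b(z)$. Multiplication by $z$ preserves both norms, so the triangle inequality gives
\[
\|a\|_1\ge\tfrac34\|b\|_1,\qquad\|a\|_\D\ge\tfrac34\|b\|_\D.
\]
From $a_1=b_0-z_0b_1$ and $\|b\|_1\le4/3$, we get $|b_0|\ge2\alpha/3$. Thus $\|b/b_0\|_1\le2/\alpha\le U$, and $b/b_0$ is admissible. Hence $\|a\|_\D\ge\alpha\omega/2$, which proves \eqref{eq:dual}.

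Let $\nu=\sum_{t<N}\D(\cdot-t)$, and let $\chi_a\in L^1(\nu)$ be the density of $\sum_ta_t\D(\cdot-t)$. Equip $\mathbb R^N\times L^1(\nu)$ with the norm $\alpha\|a\|_1+B_0\|\chi\|_{L^1(\nu)}$. By \eqref{eq:dual}, the functional $(a,\chi_a)\mapsto a_e$ has norm at most $1$ on the subspace of such pairs. By the Hahn--Banach theorem, it extends to the whole space with the same norm. So there are $\theta\in[-\alpha,\alpha]^N$ and a measurable function $f_e$ with $|f_e|\le B_0$ such that
\[
a_e=\sum_{t<N}\theta_ta_t+\int f_e\,\chi_a\,d\nu\qquad\text{for all }a.
\]
Taking $a(z)=z^t$ gives $\one[t=e]=\theta_t+\E f_e(t+n_0)$. \qed

\end{document}
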